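# Stochastic continuation and the largest bisection width of regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is simulated annealing with an energy that changes as the temperature falls. Its convergence theory deals with a fixed landscape, and does not tell what can be achieved on a large instance in a linear number of steps.

We answer this question for the bisection of regular graphs of large degree. Let $P_*\approx0.7632$ be the Parisi constant. Given $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, we construct an SC algorithm with single-site moves and exponential cooling. On *every* $d$-regular graph with $N\ge N_0(d,\varepsilon)$ vertices, it finds with high probability, in $O_{d,\varepsilon}(N)$ steps, a bisection cutting at most $N\big(d/4-(P_*-\varepsilon)\sqrt d/2\big)$ edges. Random regular graphs show that $P_*$ cannot be improved. This determines, for large degree, the sharp constant in Alon's bound on bisection width and edge expansion. The value $P_*$ relies on the recent proof that the Sherrington–Kirkpatrick model has no overlap gap. With no input from spin glass theory, our argument gives $0.7627$.

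## 1. Introduction

Let $G$ be a simple $d$-regular graph on a set $V$ of $N$ vertices. A bisection is a partition of $V$ into two parts whose sizes differ by at most one. Its size is the number of edges between the parts, and the bisection width $\mathrm{bw}(G)$ is the smallest such size. Finding a small bisection is one of the original applications of simulated annealing (SA), and a standard test of it (Kirkpatrick et al., 1983; Johnson et al., 1989).

A random bisection has size about $Nd/4$. Alon (1997) proved that there is an absolute constant $c>0$ such that

$$\mathrm{bw}(G)\le N\Big(\frac d4-c\,\frac{\sqrt d}{2}\Big)\tag{1}$$

for every $d$-regular graph with $N$ large in terms of $d$. The order $\sqrt d$ is optimal (Bollobás, 1988). In fact, Dembo et al. (2017) showed that a uniformly random $d$-regular graph satisfies

$$\mathrm{bw}(G)=N\Big(\frac d4-\big(P_*+o_d(1)\big)\frac{\sqrt d}{2}\Big)\tag{2}$$

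with probability tending to one as $N\to\infty$. Here $P_*\approx0.7632$ is the limit of $n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}g_{ij}\sigma_i\sigma_j$, with $g_{ij}$ independent standard Gaussian variables. It is the ground state energy of the Sherrington–Kirkpatrick (SK) model.

It is natural to ask whether (1) holds with $c=P_*-o_d(1)$, that is, whether random regular graphs are asymptotically the hardest to split. This would be the counterpart for cuts of the Alon–Boppana theorem for eigenvalues (see Nilli, 1991). The closest result we know is due to El Alaoui et al. (2023). They reached the value (2) by message passing on regular graphs that are locally treelike. They assumed that the SK model has no overlap gap, which Chen (2026) has since proved. Their analysis uses the independence of the messages that arrive at a vertex, and this independence is lost when short cycles are abundant.

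The general theory of annealing does not address such questions. The results of Hajek (1988) and Catoni (1992) on SA concern a fixed landscape and a growing number of steps. So do those of Robini and Reissman (2011) on stochastic continuation. An SC algorithm is a Markov chain on a finite set $E$ that, at temperature $\tau$, moves from $x$ to $y\ne x$ with probability

$$q_\tau(x,y)\exp\big(-\tau^{-1}(U^{(\tau)}(y)-U^{(\tau)}(x))^+\big),\tag{3}$$

where $U^{(\tau)}$ tends to the target energy $U$ as $\tau\to0$. Robini and Reissman showed that the way in which $U^{(\tau)}$ approaches $U$ can be chosen freely: under mild conditions on $q_\tau$, the convergence exponent can still be brought arbitrarily close to the optimal exponent of SA. Their exponent depends only on the target landscape, so it does not indicate how this freedom should be used.

We show that a suitable continuation reaches the value (2), in linear time, on all large regular graphs of large degree. Nothing is assumed about cycles, expansion or randomness. In particular, (1) holds with $c=P_*-o_d(1)$, which to our knowledge is new even as an existence statement. The algorithm uses soft spins in $[-1,1]$, and the temperature-dependent part of its energy prescribes the histogram of the spins around each vertex.

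Several ingredients are borrowed. Deforming an energy while following its minima is the principle of graduated non-convexity (Blake and Zisserman, 1987). Growing a spin glass solution from the origin is due to Subag (2021). The martingale formulation comes from Montanari (2019) and El Alaoui et al. (2021), and Jekel et al. (2024) implemented it using Hessians perturbed by diagonal matrices. Sellke (2023) bounded the energy reached by Langevin dynamics using only approximate local optimality. Penalizing measures by a negative Sobolev norm is a device from mean-field control (see Soner and Yan, 2024). What we add is a continuation scheme whose progress is controlled by a one-sided spectral inequality, and a proof that this inequality survives short cycles.

Section 2 defines the algorithm, and Section 3 chooses the prescribed histograms. Section 4 proves the spectral inequality and the sharp form of (1) (Theorem 2). Section 5 proves the finite-time guarantee for SC (Theorem 3).

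## 2. Definition and basic ideas

Let $A$ be the adjacency matrix of $G$, and put $J=A/\sqrt d$ and $W=A/d$. We write $S_I$ for the principal submatrix of a matrix $S$ on $I\subset V$, and $\mu(f)$ for $\int f\,d\mu$.

The target energy is the usual one, with a quadratic penalty for imbalance:

$$U(x)=-\frac12x^{\top}Jx+\frac{d^2}{N}\Big(\sum_jx_j\Big)^2,\qquad x\in[-1,1]^V.\tag{4}$$

To *round* $x$, draw independent signs $\sigma_j$ with means $x_j$, and then move $\lfloor|s|/2\rfloor$ vertices from the larger side to the smaller, where $s=\sum_j\sigma_j$. The cut defined by $\sigma$ has size $Nd/4+\frac{\sqrt d}2(U(\sigma)-d^2s^2/N)$, and the moves add at most $d|s|/2$ to it. Maximizing over $s$, we find that the resulting bisection has size at most

$$\frac{Nd}4+\frac{\sqrt d}2\Big(U(\sigma)+\frac N{4d}\Big),\qquad\text{where}\quad\mathbb E\,U(\sigma)\le U(x)+d^2.\tag{5}$$

Our goal is therefore to bring $U/N$ down to about $-P_*$.

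We call a *guide* a family $(\mu_t,b_t)_{t\in[0,1]}$ with the following properties.

- **(G1)** Each $\mu_t$ is a probability measure on $[-1,1]$, and $\mu_0$ has mean zero.
- **(G2)** The function $b_t(u)\ge0$ is jointly measurable and smooth in $u$. It vanishes for $|u|>\rho$, with a fixed $\rho<1$. It is bounded uniformly in $t$, and so is each of its derivatives in $u$.
- **(G3)** For every $f\in C^2$, we have $\mu_t(f)=\mu_0(f)+\frac12\int_0^t\mu_s(b_sf'')\,ds$.

The *value* of the guide is $\int_0^1\Gamma_t\,dt$, where

$$\Gamma_t=\mu_t(b_t)^{1/2}\,\mu_t\big(b_t^{1/2}\big).$$

Regard $[-1,1]$ as an arc of $\mathbb R/2\pi\mathbb Z$. Let $\mathcal H$ be the Sobolev space on this circle with scalar product $\langle f,g\rangle=\int(fg+f^{(4)}g^{(4)})$ and norm $\|\cdot\|$. It embeds continuously in $C^3$. The function

$$k(u)=\frac1{2\pi}\sum_{m\in\mathbb Z}\frac{\cos mu}{1+m^8}$$

is of class $C^6$, and $\langle k*\nu,f\rangle=\nu(f)$ for every finite signed measure $\nu$ and every $f\in\mathcal H$. For $x\in[-1,1]^V$ and $i\in V$, let

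$$\nu_i=\frac1d\sum_{j\sim i}\delta_{x_j},\qquad\psi_i=k*(\nu_i-\mu_t).$$

Thus $\|\psi_i\|$ measures how far the histogram around $i$ is from $\mu_t$. Given $K,\kappa>0$, the continuation scheme is

$$U_t=U+K_t\Pi_t,\qquad K_t=Ke^{-\kappa t},\qquad\Pi_t(x)=\frac12\sum_i\|\psi_i\|^2.\tag{6}$$

The algorithm has three more parameters: a mesh $\delta$ with $1/\delta\in\mathbb N$, an initial temperature $\tau_0$, and an integer $T$.

- The state space is $E=(\delta\mathbb Z\cap[-1,1])^V$.
- The communication matrix $q$ proposes each of the points $x\pm\delta e_j$ that lie in $E$ with probability $1/(4N)$, and otherwise stays at $x$.
- The coordinates of $X_0$ are independent samples from $\mu_0$, moved to the nearest grid point.
- For $1\le n\le TN$, put $t_n=n/(TN)$. The state $X_n$ is obtained from $X_{n-1}$ by the rule (3), with temperature $\tau_n=\tau_0e^{-t_n}$ and energy $U_{t_n}$.

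This is an SC algorithm in the sense of Robini and Reissman (2011). Indeed, set $\mu_t=\mu_1$ for $t>1$ and $U^{(\tau)}=U_t$ with $t=(\ln(\tau_0/\tau))^+$. Then $U^{(\tau)}\to U$ as $\tau\to0$, and $q$ is symmetric and irreducible with a positive diagonal.

The scheme is designed so that the same diagonal matrix governs the curvature of the energy and its variation in time. For given $x$ and $t$, define a diagonal matrix $D$ and a symmetric matrix $R$ by

$$D_j=K_t\sum_iW_{ij}\,\psi_i''(x_j),\qquad R_{jl}=-K_t\,(W^2)_{jl}\,k''(x_j-x_l).\tag{7}$$

**Proposition 1.** *For every guide there are $\kappa>0$ and a subset of $[0,1]$ of full measure, whose elements we call regular times, with the following property. For all $K$, $G$, $x$ and all regular $t$,*

$$\nabla^2U_t(x)=D+R-J+\frac{2d^2}N\mathbf 1\mathbf 1^{\top},\tag{8}$$

$$\partial_tU_t(x)\le-\frac12\sum_jb_t(x_j)D_j-K_t\Pi_t(x).\tag{9}$$

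**Proof.** We have $\partial_j\Pi_t=\sum_iW_{ij}\psi_i'(x_j)$, and a second differentiation gives (8).

By (G3), the curve $t\mapsto k*\mu_t$ is Lipschitz in the separable Hilbert space $\mathcal H$. Hence, for almost every $t$, it is differentiable and its derivative represents the functional $f\mapsto\frac12\mu_t(b_tf'')$. These are the regular times. At such a time, writing $b=b_t$,

$$\partial_t\Pi_t=-\frac12\sum_i\mu_t(b\psi_i'')=-\frac12\sum_i\nu_i(b\psi_i'')+\frac12\sum_i\langle\psi_i,b\psi_i''\rangle.$$

By (7), $K_t\sum_i\nu_i(b\psi_i'')=\sum_jb(x_j)D_j$. For $\psi\in C^6$, Leibniz's rule and integration by parts give

$$\langle\psi,b\psi''\rangle=-\int b\,(\psi^{(5)})^2+\int\psi^{(4)}\Big(\frac92b''\psi^{(4)}+4b'''\psi'''+b^{(4)}\psi''\Big)+\int b\,\psi\psi''.$$

The first term is nonpositive, so (G2) yields $\langle\psi,b\psi''\rangle\le\kappa_0\|\psi\|^2$ with $\kappa_0\ge0$ depending only on the guide. Taking $\kappa=\kappa_0+1$ gives (9). ∎

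The basic idea can now be stated. At a local minimum of $U_t$, the matrix $D$ must be large enough to offset the top of the spectrum of $J$, because the other two terms in (8) turn out to be negligible. An inequality of Alon–Boppana type then bounds $\sum_jb_t(x_j)D_j$ from below. By (9), the energy of every local minimum must therefore fall at a rate of nearly $N\Gamma_t$ or more. It does not matter which local minimum the algorithm follows.

## 3. Guides and the Parisi constant

Let $B$ be a standard Brownian motion. We say that a progressively measurable process $(a_t)_{t\in[0,1]}$ is *admissible* if $\sup_t\mathbb Ea_t^2<\infty$ and the martingale $Y_t=\int_0^ta_s\,dB_s$ stays in $[-1,1]$. Its value is

$$\mathrm{val}(a)=\int_0^1(\mathbb Ea_t^2)^{1/2}\,\mathbb E|a_t|\,dt.$$

Our upper bounds use only the following fact about spin glasses.

**Theorem 1** (El Alaoui et al., 2021; Chen, 2026). *For every $\varepsilon>0$ there are $t_*\in(0,1]$ and a martingale $Y_t=\int_0^ta_s\,dB_s$, $t\le t_*$, with values in $[-1,1]$, such that $\mathbb EY_t^2=t$ for all $t\le t_*$ and $\int_0^{t_*}\mathbb Ea_t\,dt\ge P_*-\varepsilon$.*

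This is the martingale constructed by El Alaoui et al. (2021) to prove their Theorem 3 and Corollary 2.2, in the case $\xi(t)=t^2/2$; see their Theorem 2 and Eq. (3.6). Their no-overlap-gap hypothesis, Assumption 2, is verified for the SK model by Chen (2026, Theorem 1.3). See also OpenAI (2026), and Lopatto (2026) for positive temperature.

In Theorem 1 we have $\mathbb Ea_t^2=1$ for almost every $t$, and we may set $a_t=0$ at the other times. A linear change of time then gives an admissible process of value at least $P_*-\varepsilon$.

An elementary choice is almost as good. For $Y_t=\mathbb E[\operatorname{sgn}B_1\mid B_t]$, we have $a_t\ge0$, $\mathbb Ea_t=\sqrt{2/\pi}$ and $\mathbb EY_t^2=\frac2\pi\arcsin t$. Stopping just before time 1 gives admissible processes whose values tend to

$$\frac2\pi\int_0^1(1-t^2)^{-1/4}\,dt=0.7627\ldots\tag{10}$$

If this process is used instead of Theorem 1, the proofs below establish Theorems 2 and 3 with the constant (10) in place of $P_*$.

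**Proposition 2.** *For every admissible $a$ and every $\varepsilon>0$, there is a guide of value at least $\mathrm{val}(a)-\varepsilon$.*

**Proof.** Let $\eta\in(0,1/2)$, and let $\zeta$ be independent of $B$ and $a$, with a smooth even density $\chi$ supported in $[-\eta,\eta]$. Toss one independent coin. With probability $1-\eta$, set $\tilde Y_t=(1-2\eta)Y_t+\zeta$ and $\tilde a_t=(1-2\eta)a_t$. Otherwise, let $\tilde Y_t$ be constant in time and uniform on $[-1,1]$, and set $\tilde a_t=0$.

Let $\mu_t$ be the law of $\tilde Y_t$, and define

$$b_t(u)=\frac{(1-\eta)(1-2\eta)^2\,\mathbb E\big[a_t^2\,\chi(u-(1-2\eta)Y_t)\big]}{(1-\eta)\,\mathbb E\,\chi(u-(1-2\eta)Y_t)+\eta/2}.$$

Then (G1) and (G2) hold with $\rho=1-\eta$. Since $b_t(\tilde Y_t)=\mathbb E[\tilde a_t^2\mid\tilde Y_t]$, Itô's formula gives (G3). Moreover $\mu_t(b_t)=\mathbb E\tilde a_t^2$, and $\mu_t(b_t^{1/2})\ge\mathbb E|\tilde a_t|$ by the conditional Jensen inequality. The value of the guide is thus at least $(1-\eta)^{3/2}(1-2\eta)^2\,\mathrm{val}(a)$. Take $\eta$ small. ∎

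## 4. The bisection width of regular graphs

We need a lower bound on $\sum_jb_t(x_j)D_j$ that is valid on every regular graph. It is given by the next proposition, which for constant $b$ and $D$ and $R=0$ is a form of the Alon–Boppana theorem. As in the classical proofs (see Hoory, 2005), we compare closed walks in $G$ with closed walks in a tree. Their length $p$ must not depend on $d$, since this is what allows us to discard $R$.

**Proposition 3.** *For $\varepsilon\in(0,1)$ and $L\ge1$, there are $\alpha>0$, an odd integer $p\ge3$ and $d_0$ with the following property. Let $G$ be $d$-regular with $d\ge d_0$, and let $b\in[0,L]^V$ vanish outside a set $I\subset V$. Let $D$ be diagonal with $|D_j|\le L$, and let $R$ be symmetric with $|R_{jl}|\le L(W^2)_{jl}$. If*

$$\sum_jb_jD_j\le2\sum_j\sqrt{b_j\,(Wb)_j}-\varepsilon N,\tag{11}$$

*then $(D+R-J)_I$ has at least $2d^{-p}N$ eigenvalues below $-\alpha$.*

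**Proof.** Put $L'=L+1$, $\alpha=\varepsilon/(32L)$ and $\ell=\lceil16L/\varepsilon\rceil$. The matrix $M=(J-D)_I+L'\,\mathrm{Id}$ has nonnegative entries, and its diagonal entries lie in $[1,2L+1]$. We first prove that, for some $c=c(\varepsilon,L)>0$ and every odd $p>2\ell$,

$$\frac1N\operatorname{tr}M^p\ge c\,(L'+4\alpha)^p-\frac{p\,(6L+3)^p}d.\tag{12}$$

Write $D_j^-=(-D_j)^+$. If $\sum_jb_jD_j^->\varepsilon N/4$, then $\sum_{j\in I}D_j^->8\alpha N$. At least $4\alpha N/L$ vertices of $I$ then have $D_j\le-4\alpha$, and (12) follows from $\operatorname{tr}M^p\ge\sum_jM_{jj}^p$. In Steps 1 and 2 we may therefore assume that

$$\sum_jb_jD_j^-\le\varepsilon N/4.\tag{13}$$

*Step 1: a test vector.* Consider the forest whose nodes are the walks $(j_0,\dots,j_s)$ of $G$ inside $I$, with $0\le s\le\ell$ and backtracking allowed. The roots are the walks of length zero, and the children of a walk are its one-step extensions.

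Let $\tilde M$ be the symmetric matrix on this forest with weight $d^{-1/2}$ on each edge and diagonal entry $L'-D_{j_s}$ at $(j_0,\dots,j_s)$. Each node has at most $d$ children and one parent, so the off-diagonal part has operator norm at most 2. Hence $\tilde M-L'\,\mathrm{Id}$ has norm at most $L+2$.

Define $\gamma>0$ by $4\sqrt{\ell\gamma L}=\varepsilon/8$, and set

$$w=Wb,\qquad\theta_j=\Big(\frac{b_j}{w_j+\gamma}\Big)^{1/2},\qquad v(j_0,\dots,j_s)=\sqrt{b_{j_0}}\;d^{-s/2}\,\theta_{j_1}\cdots\theta_{j_s}.$$

Let $m_s(j)$ be the sum of $v^2$ over the walks of length $s$ that end at $j$. Then $m_0=b$ and $m_{s+1}(j)=\theta_j^2(Wm_s)_j$, and

$$v^{\top}\tilde Mv-L'|v|^2=2\sum_{s=0}^{\ell-1}\sum_j\theta_j(Wm_s)_j-\sum_{s=0}^{\ell}\sum_jm_s(j)D_j.\tag{14}$$

The deficits $g_s=b-m_s$ satisfy $g_0=0$ and

$$g_{s+1}(j)=b_j\,\frac{\gamma+(Wg_s)_j}{w_j+\gamma}.$$

By induction, $0\le g_s\le b$. Since $W$ is symmetric, the recursion also gives $w^{\top}g_{s+1}\le\gamma LN+w^{\top}g_s$. Therefore $b^{\top}Wg_s=w^{\top}g_s\le\ell\gamma LN$ for $s\le\ell$.

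Let $\Sigma=2\sum_j\sqrt{b_jw_j}$, so that $\Sigma\le2LN$. Using $Wg_s\le w$ and then the Cauchy–Schwarz inequality, we get

$$2\sum_j\theta_j(Wm_s)_j\ge2\sum_j\sqrt{b_j}\Big(\sqrt{w_j}-\sqrt\gamma-\sqrt{(Wg_s)_j}\Big)\ge\Sigma-4N\sqrt{\ell\gamma L}=\Sigma-\frac{\varepsilon N}8.$$

By (11) and (13),

$$\sum_jm_s(j)D_j\le\sum_jb_jD_j+\sum_jb_jD_j^-\le\Sigma-\frac{3\varepsilon N}4.$$

Since $\Sigma\le\ell\varepsilon N/8$, the quantity (14) is at least $(\ell+1)\varepsilon N/2$. Combining this with $|v|^2\le(\ell+1)LN$ and with the norm bound, we obtain

$$v^{\top}\tilde Mv\ge(L'+4\alpha)|v|^2,\qquad|v|^2\ge\frac{\varepsilon N}{2L+4}.\tag{15}$$

*Step 2: closed walks.* Let $u$ be the indicator vector of the roots. The diagonal entries of $\tilde M$ are at least 1, so $\tilde M^\ell u$ is at least $d^{-s/2}$ on walks of length $s$. As $\theta_j^2\le L/\gamma$, we have $v\le C\tilde M^\ell u$ entrywise, with $C=C(\varepsilon,L)$.

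The integer $n=p-2\ell-1$ is even. Entrywise comparison, Jensen's inequality for the spectral measure of $v$, and (15) give

$$u^{\top}\tilde M^pu\ge u^{\top}\tilde M^{p-1}u\ge C^{-2}\,v^{\top}\tilde M^nv\ge C^{-2}|v|^2(L'+4\alpha)^n\ge cN(L'+4\alpha)^p.$$

Distinct roots lie in distinct trees. So the left side is the total weight of the $p$-step excursions in the forest that start and end at the same root, where each step stays put, goes to a child, or goes to the parent.

Call an excursion *proper* if all the nodes that it visits are non-backtracking walks of $G$. Recording the last vertex of each node maps the proper excursions injectively, and with the same weights, to the closed walks counted by $\operatorname{tr}M^p$.

To bound the other excursions, fix a root and one of the at most $3^p$ patterns of step types, say with $m$ steps to a child. There are also $m$ steps to a parent, so each excursion has weight at most $d^{-m}(2L+1)^p$. An improper excursion selects the backtracking child at least once, so there are at most $md^{m-1}$ of them. The improper excursions thus have total weight at most $Np(6L+3)^p/d$. This proves (12).

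*Step 3: removing $R$.* By (12), we can fix an odd $p$, and then $d_0$, so that $\operatorname{tr}M^p\ge N(L'+3\alpha)^p$ for $d\ge d_0$. Let $\|\cdot\|_p$ be the Schatten norm, and let $S^+$ be the spectral positive part of a symmetric matrix $S$. Since $p$ is odd,

$$\|M^+\|_p\ge N^{1/p}(L'+3\alpha).$$

The operator norm of $R$ is at most $L$, and $\sum_{j,l}R_{jl}^2\le L^2\operatorname{tr}W^4\le L^2\operatorname{tr}W^2=L^2N/d$. Hence $\|R_I\|_p\le L(N/d)^{1/p}$.

The quantity $\|S^+\|_p$ is the distance from $S$ to the cone of negative semidefinite matrices, so it is 1-Lipschitz in $S$. After increasing $d_0$, we get

$$\|(M-R_I)^+\|_p^p\ge N(L'+2\alpha)^p,$$

and all eigenvalues of $M-R_I$ are at most $2\sqrt d$. If $n_+$ of them exceed $L'+\alpha$, then

$$n_+(2\sqrt d)^p\ge N\big((L'+2\alpha)^p-(L'+\alpha)^p\big)\ge\alpha N.$$

For $d_0$ large, this gives $n_+\ge2d^{-p}N$. Since $(D+R-J)_I=L'\,\mathrm{Id}-(M-R_I)$, the proof is complete. ∎

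We now apply this to the scheme (6). Let $I(x)=\{j:|x_j|\le\rho\}$.

**Proposition 4.** *Fix a guide, let $\kappa$ be as in Proposition 1, and let $\varepsilon\in(0,1)$. There are $K$, $\alpha>0$, $p\ge3$ and $d_0$ with the following property. For every $d$-regular graph with $d\ge d_0$, every regular time $t$ and every $x\in[-1,1]^V$, at least one of the following holds:*

*(i) $\partial_tU_t(x)\le-N(\Gamma_t-\varepsilon)$;*

*(ii) the matrix $(D+R-J)_{I(x)}$, with $D$ and $R$ given by (7), has at least $2d^{-p}N$ eigenvalues below $-\alpha$.*

**Proof.** Write $b=b_t$ and $b_j=b(x_j)$, so that $(Wb)_j=\nu_j(b)$. Since $|\nu_j(b)-\mu_t(b)|\le\|b\|\,\|\psi_j\|$,

$$\sum_j\sqrt{b_j(Wb)_j}\ge\mu_t(b)^{1/2}\sum_j\sqrt{b_j}-C\sum_j\|\psi_j\|^{1/2}.$$

For $\eta>0$, the function $\sqrt{b+\eta^2}$ lies between $\sqrt b$ and $\sqrt b+\eta$. Its norm in $\mathcal H$ is bounded by a constant $C_\eta$, uniformly in $t$. As $G$ is regular,

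$$\sum_j\sqrt{b_j}=\sum_i\nu_i(\sqrt b)\ge N\big(\mu_t(\sqrt b)-\eta\big)-C_\eta\sum_i\|\psi_i\|.$$

Taking $\eta$ small and applying Young's inequality, we obtain

$$\sum_j\sqrt{b_j(Wb)_j}\ge N(\Gamma_t-\varepsilon/2)-C_*\Pi_t(x),\tag{16}$$

where $C_*>0$ depends only on the guide and on $\varepsilon$.

Set $K=e^\kappa C_*$, so that $K_t\ge C_*$ on $[0,1]$. Let $L$ be the largest of $1$, $\sup_{t,u}b_t(u)$ and $2K\sup|k''|$. This number does not depend on $d$. Take $\alpha$, $p$ and $d_0$ from Proposition 3. If (11) holds, that proposition gives (ii). Otherwise, (9) and (16) give (i). ∎

Following the global minimum of $U_t$ already gives the extremal result.

**Theorem 2.** *For every $\varepsilon>0$ there are $d_0$ and $p$ such that every $d$-regular graph with $d\ge d_0$ and $N\ge d^p$ vertices satisfies*

$$\mathrm{bw}(G)\le N\Big(\frac d4-(P_*-\varepsilon)\frac{\sqrt d}2\Big).\tag{17}$$

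**Proof.** We may assume $\varepsilon<1$. By Theorem 1 and Proposition 2, there is a guide of value at least $P_*-\varepsilon$. Choose the constants by Proposition 4, and let $f(t)$ be the minimum of $U_t$ over $[-1,1]^V$. The function $f$ is Lipschitz.

If the coordinates of $x$ are independent with law $\mu_0$, then $\mathbb E\,x^{\top}Jx=0$ and $\mathbb E\|\psi_i\|^2\le k(0)/d$. Since $N\ge d^3$, for $d_0$ large we have

$$f(0)\le\mathbb E\,U_0(x)\le d^2+\frac{Kk(0)}{2d}N\le\varepsilon N.\tag{18}$$

Let $t\in(0,1)$ be a regular time at which $f$ is differentiable, and let $x$ minimize $U_t$. The coordinates in $I(x)$ are interior, so $(\nabla^2U_t(x))_{I(x)}$ is positive semidefinite. By (8), the matrix $(D+R-J)_{I(x)}$ has at most one negative eigenvalue. As $2d^{-p}N\ge2$, alternative (ii) is excluded, and

$$f'(t)\le\partial_tU_t(x)\le-N(\Gamma_t-\varepsilon).$$

Integration gives $\min U\le f(1)\le-N(P_*-3\varepsilon)$. For $d_0$ large, (5) now yields (17) with $4\varepsilon$ in place of $\varepsilon$. ∎

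The same constant governs edge expansion. Let $i(G)$ be the minimum of $|\partial S|/|S|$ over the sets $S\subset V$ with $0<|S|\le N/2$, where $\partial S$ is the set of edges leaving $S$.

**Corollary 1.** *Let $N\to\infty$ through even integers, and then let $d\to\infty$. With maxima taken over all $d$-regular graphs on $N$ vertices,*

$$\max_G\frac{\mathrm{bw}(G)}N=\frac d4-\big(P_*+o(1)\big)\frac{\sqrt d}2,\qquad\max_Gi(G)=\frac d2-\big(P_*+o(1)\big)\sqrt d.$$

**Proof.** The upper bounds follow from Theorem 2. For the lower bounds, let $P>P_*$. By (2) and Friedman (2008), for large $d$ and $N$ there is a $d$-regular graph with $\mathrm{bw}(G)\ge N(d/4-P\sqrt d/2)$ whose second adjacency eigenvalue is at most $3\sqrt d$. This proves the first formula.

In this graph, let $|S|=aN$. If $a\le1/4$, the eigenvalue bound gives $|\partial S|/|S|\ge\frac34(d-3\sqrt d)\ge d/2$.

If $1/4\le a\le1/2$, select each vertex outside $S$ independently with probability $\theta=1/(2-2a)$. The selected set has on average $Nd/2-\theta^2\big(d(1-a)N-|\partial S|\big)$ boundary edges, and it becomes one side of a bisection after $O(\sqrt N)$ changes on average. Comparison with $\mathrm{bw}(G)$ gives

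$$\frac{|\partial S|}{|S|}\ge d(1-a)-2P\sqrt d\,\frac{(1-a)^2}a-O\Big(\frac d{\sqrt N}\Big).$$

For large $d$, the sum of the first two terms decreases on $[1/4,1/2]$, and at $a=1/2$ it equals $d/2-P\sqrt d$. ∎

## 5. Finite-time performance of stochastic continuation

To pass from the global minimum to the Markov chain, we show that the chain rarely meets alternative (ii). Proposition 5 turns (ii) into a large supply of local improvements. Proposition 6 shows that such a supply cannot persist at low temperature unless entropy is dissipated.

In this section the guide, $\varepsilon$, the constants of Proposition 4 and $d\ge d_0$ are fixed. Other constants may depend on these, but not on $G$, $N$, $t$ or $x$. The partial derivatives of $U_t$ in $x$ of orders one to three are bounded, and those of order one are Lipschitz in $t$, with such constants. Let $Z_r$ be the set of nonzero vectors in $(\delta\mathbb Z\cap[-2,2])^V$ whose support lies in a ball of $G$ of radius $r$.

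**Proposition 5.** *There are $r$, $c_1>0$, $\delta_0>0$ and $N_0$ such that the following holds for $\delta\le\delta_0$ and $N\ge N_0$. If $x\in E$ and a regular time $t$ satisfy (ii), then at least $c_1N$ vectors $z\in Z_r$ satisfy $x+z\in E$ and $U_t(x+z)\le U_t(x)-2c_1$.*

**Proof.** Let $\Lambda=(D+R-J)_{I(x)}$. Its spectrum lies in a fixed bounded interval, and $\Lambda_{jl}=0$ when $j$ and $l$ are at distance more than two. By the Weierstrass theorem, there is a fixed polynomial $h$ such that, on this interval, $(\lambda+\alpha/2)h(\lambda)^2$ is at most $d^{-p}$ everywhere and at most $-1$ for $\lambda\le-\alpha$. With $v_o=h(\Lambda)e_o$, alternative (ii) gives

$$\sum_{o\in I(x)}\Big(v_o^{\top}\Lambda v_o+\frac\alpha2|v_o|^2\Big)=\operatorname{tr}\Big[\Big(\Lambda+\frac\alpha2\mathrm{Id}\Big)h(\Lambda)^2\Big]\le-d^{-p}N.$$

The summands are bounded, so at least $cN$ of them are negative, with $c>0$.

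Take such a vertex $o$. The unit vector $v=v_o/|v_o|$ is supported in $I(x)$ and in the ball of radius $r=2\deg h$ around $o$. This ball has bounded size, so the last term of (8) contributes $O(1/N)$ in the direction $v$. For large $N$, Taylor's formula gives

$$U_t(x+sv)+U_t(x-sv)-2U_t(x)\le-\frac\alpha4s^2+Cs^3,\qquad0<s\le1-\rho.$$

For a small fixed $s$, one of the points $x\pm sv$ lowers $U_t$ by at least $\alpha s^2/16$. Moving it to a nearest point of $E$ changes $U_t$ by $O(\delta)$. For small $\delta_0$, we thus obtain $z\in Z_r$ that lowers $U_t$ by at least $\alpha s^2/32$.

A given nonzero $z$ arises from boundedly many vertices $o$, because $o$ is within distance $r$ of every point of its support. The claim follows. ∎

From now on, $\delta\le\delta_0$ is fixed and constants may depend on it. Let $\omega_n$ be the law of $X_n$, and let $\pi_n$ be the probability measure proportional to $\exp(-U_{t_n}/\tau_n)$ on $E$. Define

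$$\Delta_n=\mathrm{KL}(\omega_{n-1}\,\|\,\pi_n)-\mathrm{KL}(\omega_n\,\|\,\pi_n),$$

where $\mathrm{KL}$ is relative entropy. Let $\mathcal N_n(x)$ be the number of $z\in Z_r$ such that $x+z\in E$ and $U_{t_n}(x+z)\le U_{t_n}(x)-c_1$. The next estimate follows the free energy method of Holley (1971); for entropy dissipation in discrete time, see Miclo (1997).

**Proposition 6.** *For $1\le n\le TN$ we have $\Delta_n\ge0$ and*

$$\frac1N\,\mathbb E\,\mathcal N_n(X_{n-1})\le Ce^{-c_1/\tau_0}+C'(\tau_0)\,\Delta_n,$$

*where $C$ does not depend on $\tau_0$, and neither constant depends on $T$.*

**Proof.** Write $\pi=\pi_n$ and $f=\omega_{n-1}/\pi$, and let $Q$ be the transition matrix at step $n$. By reversibility, $\omega_n/\pi=Qf$. Hence $\Delta_n=\sum_x\pi(x)\operatorname{Ent}_{Q(x,\cdot)}(f)$, where $\operatorname{Ent}_m(f)=m(f\ln f)-m(f)\ln m(f)$. The standard inequality $\operatorname{Ent}_m(f)\ge\operatorname{Var}_m(\sqrt f)$ and the bound $Q(x,x)\ge1/2$ give

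$$\Delta_n\ge\frac12\sum_{x,y}\pi(x)Q(x,y)\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2=\frac1{4N}\sum_{\{x,y\}}\min\{\pi(x),\pi(y)\}\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2.\tag{19}$$

The last sum runs over the edges of the grid $E$.

If $z$ is counted by $\mathcal N_n(x)$, then $\pi(x)\le e^{-c_1/\tau_0}\pi(x+z)$, and therefore

$$\omega_{n-1}(x)\le2e^{-c_1/\tau_0}\,\omega_{n-1}(x+z)+2\pi(x)\big(\sqrt{f(x)}-\sqrt{f(x+z)}\big)^2.$$

Sum this over all such pairs $(x,z)$. The left side gives $\mathbb E\,\mathcal N_n(X_{n-1})$. The first term on the right gives at most $2e^{-c_1/\tau_0}|Z_r|$, and $|Z_r|\le CN$.

For the second term, join $x$ to $x+z$ by changing the coordinates monotonically, one after the other, in a fixed order. This path stays in $E$ and has bounded length. Since $\tau_n\ge\tau_0/e$, we have $\pi\ge e^{-C/\tau_0}\pi(x)$ along it. Each vertex of $G$ lies in the support of boundedly many $z\in Z_r$, so each grid edge is used by boundedly many pairs $(x,z)$. By the Cauchy–Schwarz inequality and (19), the second term sums to at most $C'(\tau_0)N\Delta_n$. ∎

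We can now state the main result: a linear number of steps with exponential cooling is enough to reach the bound of Theorem 2.

**Theorem 3.** *For every $\varepsilon>0$ there are a guide and constants $K$, $\kappa$, $d_0$ with the following property. For every $d\ge d_0$ there are $\delta$, $\tau_0$, $T$, $N_0$ and $c>0$ such that, on every $d$-regular graph with $N\ge N_0$ vertices, rounding the state $X_{TN}$ of the SC algorithm gives a bisection of size at most*

$$N\Big(\frac d4-(P_*-\varepsilon)\frac{\sqrt d}2\Big)$$

*with probability at least $1-e^{-cN}$.*

**Proof.** Choose the guide, $K$, $\kappa$ and $d_0$ as in the proof of Theorem 2, and fix $d\ge d_0$. By (18), we can fix $\delta\le\delta_0$ so small that $\mathbb E\,U_0(X_0)\le2\varepsilon N$ for large $N$.

*The mean.* Consider the free energy

$$F_n=\mathbb E\,U_{t_n}(X_n)+\tau_n\,\mathrm{KL}(\omega_n\,\|\,\mathrm{Unif}(E)).$$

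For any law $\omega$, the quantity $\omega(U_{t_n})+\tau_n\mathrm{KL}(\omega\,\|\,\mathrm{Unif}(E))$ differs from $\tau_n\mathrm{KL}(\omega\,\|\,\pi_n)$ by a constant independent of $\omega$. Since the temperature decreases,

$$F_n-F_{n-1}\le\mathbb E\int_{t_{n-1}}^{t_n}\partial_tU_t(X_{n-1})\,dt-\tau_n\Delta_n.\tag{20}$$

Let $t\in[t_{n-1},t_n]$ be regular. For $z\in Z_r$, replacing $t$ by $t_n$ changes $U_t(x+z)-U_t(x)$ by $O(1/N)$. So, for large $N$, Propositions 4 and 5 show that every $x\in E$ satisfies either (i) or $\mathcal N_n(x)\ge c_1N$. As $\partial_tU_t/N$ and $\Gamma_t$ are bounded, in both cases

$$\partial_tU_t(x)\le-N(\Gamma_t-\varepsilon)+C\,\mathcal N_n(x).$$

Insert this in (20) and apply Proposition 6. After renaming the constants,

$$F_n-F_{n-1}\le-N\int_{t_{n-1}}^{t_n}\big(\Gamma_t-\varepsilon-Ce^{-c_1/\tau_0}\big)\,dt+\Big(\frac{C'(\tau_0)}T-\frac{\tau_0}e\Big)\Delta_n.$$

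Choose $\tau_0$ so that $Ce^{-c_1/\tau_0}\le\varepsilon$ and $\tau_0\ln(1+2/\delta)\le\varepsilon$. The second condition gives $F_0\le3\varepsilon N$. Then choose $T\ge eC'(\tau_0)/\tau_0$, so that the coefficient of $\Delta_n$ is nonpositive. Summing over $n$ yields

$$\mathbb E\,U(X_{TN})\le F_{TN}\le-N(P_*-6\varepsilon).\tag{21}$$

*Concentration.* Let $\sigma$ be the sign vector drawn from $X_{TN}$. It is a function of $(T+2)N$ independent inputs: the $N$ initial spins, one input for each step (a proposal together with a uniform variable for its acceptance), and $N$ uniform variables for the signs.

Run two copies of the algorithm with the same inputs except one. Just after that input is used, the copies differ in at most two coordinates. Suppose that they differ in $m$ coordinates before a later step. The proposed vertex is within distance two of a disagreement with probability $O(m/N)$. If it is not, the two acceptance probabilities differ only through the imbalance term of (4), and hence by $O(m/N)$. The expected number of disagreements therefore grows by a factor of at most $1+O(1/N)$ per step, and it stays bounded over $TN$ steps. Drawing the signs with common uniform variables creates no new disagreement.

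Changing one coordinate changes $U$ by a bounded amount. So the Doob martingale of $U(\sigma)$, with the inputs revealed in order, has bounded increments. By Azuma's inequality, $U(\sigma)\le\mathbb E\,U(\sigma)+\varepsilon N$ with probability at least $1-e^{-cN}$. Together with (5) and (21), this proves the theorem with $8\varepsilon$ in place of $\varepsilon$. ∎

Large cuts are obtained in the same way if short odd cycles are excluded. Some such hypothesis is necessary, as disjoint unions of cliques show, but even cycles are unrestricted.

**Corollary 2.** *For every $\varepsilon>0$ there are $d_0$ and $p$ such that every $d$-regular graph with $d\ge d_0$, $N\ge d^p$ and no odd cycle of length at most $p$ has a bisection of size at least $N\big(d/4+(P_*-\varepsilon)\sqrt d/2\big)$. For $N\ge N_0(d,\varepsilon)$, the SC algorithm with $J$ replaced by $-J$ finds one in $O_{d,\varepsilon}(N)$ steps, with probability at least $1-e^{-cN}$, where $c=c(d,\varepsilon)>0$.*

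**Proof.** Every closed walk counted by $\operatorname{tr}M^p$ crosses edges of $G$ an even number of times, so this trace is unchanged when $J$ is replaced by $-J$. Step 3 of the proof of Proposition 3 uses only the trace and a bound on the norm of $M$. The later arguments do not use the sign of $J$. The rounding bound (5) becomes the lower bound $\frac{Nd}4-\frac{\sqrt d}2\big(U(\sigma)+\frac N{4d}\big)$. ∎

By (2), no algorithm can replace $P_*$ by a larger constant in Theorem 3, whatever its running time. A lower bound on $N$ in terms of $d$ is also needed in Theorem 2. Indeed, the incidence graph of a projective plane has $N=2(d^2-d+1)$ and second eigenvalue $\sqrt{d-1}$, so its bisection width is at least $N(d-\sqrt{d-1})/4$, which violates (17) for small $\varepsilon$. The number $T$ of sweeps given by our proof is very large, and we do not propose it for practical use. Finally, we have not shown that SA with the fixed energy $U$ fails to meet the same guarantee. Our argument says nothing about that case, since it draws the whole decrease of the energy from the variation of $U_t$.
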